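# Residual-weighted Kalman Filtering under Adaptive Outliers: Zero Breakdown beyond Power-bounded Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted observation likelihood filter (WoLF) limits the effect of one outlier on one update. We study how far this guarantee extends to many outliers chosen by a causal adversary who sees the state. The models are detectable, time-invariant and linear-Gaussian, with nondegenerate noise. The weights are bounded functions of the residual, positive and continuous at zero, whose influence has a limiting size at infinity.

If the transition matrix is not power bounded, as in constant-velocity tracking, every such weight has breakdown point zero. When its influence is bounded, randomly timed outliers at any positive rate can drive the error to infinity almost surely. The condition on the transition matrix is sharp. For the three weights originally proposed for WoLF, the same failure already occurs on a random walk. Finally, for isotropic constant-velocity tracking with the inverse multi-quadratic weight, we let the adversary also choose the outlier times. Then order $\log t$ outliers in $t$ steps are necessary and sufficient for divergence.

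## 1 Introduction

State-space models (SSMs) are used to follow a hidden signal over long periods, during which outliers keep arriving. A robust filter should therefore withstand their accumulated effect.

Duran-Martin et al. (2024) introduced WoLF, which multiplies the Gaussian log-likelihood by a data-dependent weight and costs no more than the Kalman filter (KF). Their Theorem 3.2 bounds the posterior influence function (PIF), which measures the change in the posterior when the latest measurement is replaced. The approach has since been carried to hidden Markov models (Yiu et al., 2026) and particle filters (Reimann et al., 2026).

Less is known about the long run. For a related score-matching filter, Reimann and Reich (2026) bound the covariance, assuming that the residuals have bounded second moments. They verify this assumption for contractive dynamics and leave the general error dynamics open. Chen et al. (2022) tolerate any rate below $1/2$ of randomly timed adversarial outliers for observable, power-bounded systems, but they use convex programming. It is natural to ask whether a well-chosen weight lets WoLF tolerate some positive rate.

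In this paper, we show that the answer depends on whether the transition matrix $F$ is *power bounded*, meaning $\sup_t\|F^t\|<\infty$. For the models, regular weights and adaptive outliers defined in Section 2, we prove the following.

1. If $F$ is not power bounded, no regular weight tolerates any positive outlier rate, whatever the sensor and the noise levels.
2. For every power-bounded $F$, there is a model in which Huber's weight tolerates every rate below $1/2$.
3. Redescending weights, including the three of Duran-Martin et al., tolerate a positive rate if and only if the spectral radius of $F$ is below one.
4. On their tracking benchmark with the inverse multi-quadratic weight, order $\log t$ outliers at chosen times are necessary and sufficient for divergence.

Section 2 fixes the setting, Section 3 states the results, and Section 4 applies them to two standard models. Appendix A discusses earlier ideas, and Appendix B contains the proofs.

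## 2 Background: Weighted filtering under contamination

Consider the SSM

$$\theta_t=F\theta_{t-1}+\phi_t\in\mathbb R^m,\qquad y_t^\circ=H\theta_t+\omega_t\in\mathbb R^d,$$

where $\theta_0\sim\mathcal N(\mu_0,\Sigma_0)$, $\phi_t\sim\mathcal N(0,Q)$ and $\omega_t\sim\mathcal N(0,R)$ are independent. Throughout, $\Sigma_0,Q,R$ are positive definite and $(F,H)$ is detectable. We write $|\cdot|$ for the Euclidean norm and $\rho(F)$ for the spectral radius.

### 2.1 The weighted observation likelihood filter

Given measurements $y_t$, WoLF computes

$$
\begin{aligned}
P_t&=F\Sigma_{t-1}F^\top+Q, & r_t&=y_t-HF\mu_{t-1},\qquad w_t=w(r_t),\\
\Sigma_t^{-1}&=P_t^{-1}+w_tH^\top R^{-1}H,\qquad & \mu_t&=F\mu_{t-1}+w_t\Sigma_tH^\top R^{-1}r_t .
\end{aligned}
$$

Here $w$ is the square of the weighting function $W$ of Duran-Martin et al. The error is $e_t=\theta_t-\mu_t$, and the *influence* of a residual is $\psi(r)=w(r)r$.

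We call $w:\mathbb R^d\to[0,\infty)$ **regular** if it is bounded and Borel, it is positive and continuous at $0$, and the limit

$$\kappa=\lim_{|r|\to\infty}\|r\|\,w(r)\in[0,\infty]$$

exists for some norm $\|\cdot\|$. A regular weight satisfies the hypotheses of the bounded-PIF theorem exactly when $\kappa<\infty$. There are three types.

- *Redescending weights* have $\kappa=0$. They include the inverse multi-quadratic (IMQ) weight $w(r)=(1+|r|^2/c^2)^{-1}$, its Mahalanobis version (MD), and the thresholded weight (TMD).
- *Huber-type weights* have $0<\kappa<\infty$. An example is Huber's weight $w(r)=\min(1,c/|r|)$.
- *Weights of unbounded influence* have $\kappa=\infty$. The KF is an example.

### 2.2 The breakdown point

We use the random contamination times of Chen et al. (2022), which go back to Huber (1964), and we restrict the adversary to be causal. Let $B_t$ be i.i.d. Bernoulli$(\varepsilon)$ variables, independent of the SSM. If $B_t=0$, then $y_t=y_t^\circ$. If $B_t=1$, an *attack* chooses $y_t$ from $\theta_{0:t}$, $y^\circ_{1:t}$, $B_{1:t}$ and private randomness.

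A filter **tracks at rate $\varepsilon$** if, for every attack,

$$\lim_{x\to\infty}\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb P(|e_t|>x)=0 .$$

This is a weak requirement: it asks for no moments and no uniformity over attacks. The **breakdown point** $\varepsilon^*$ is the supremum of the rates in $(0,1)$ at which the filter tracks, or zero if there are none.

## 3 The limits of likelihood weighting

### 3.1 Randomly timed outliers

**Theorem 3.1.** *Let $w$ be regular. Suppose that either*

*(a) $F$ is not power bounded, or*

*(b) $\rho(F)\ge1$ and $\kappa=0$.*

*Then WoLF has $\varepsilon^*=0$. Moreover, if $\kappa<\infty$, then for every $\varepsilon\in(0,1)$ there is an attack under which $|e_t|\to\infty$ almost surely.*

The proof is in Appendix B.1. Its basic tool is the **echo**, a false measurement equal to the filter's own prediction. An echo has residual zero, so it leaves the predicted mean unchanged, yet it shrinks the covariance. A filter with bounded influence can correct a large error quickly only after its covariance has grown. Echoes therefore give the adversary control of the gain.

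Keeping the gain small is enough to let an exponentially unstable mode escape. The hardest case is a Huber-type weight with a Jordan block on the unit circle, where the clean data keep pulling the estimate back. There the adversary lets the gain grow, so that the estimate acquires a large velocity. It then collapses the gain, and the estimate overshoots. Repeating this amplifies the error.

### 3.2 Sharpness

**Proposition 3.2.**

*(i) If $\rho(F)<1$ and $w$ is regular with $\kappa<\infty$, then $\varepsilon^*=1$.*

*(ii) Let $F$ be orthogonal, let $H=R=I$, and let $Q$ and $\Sigma_0$ be multiples of $I$. For every $c>0$, WoLF with Huber's weight tracks at every rate $\varepsilon<1/2$.*

*(iii) Suppose that $H,HF,\dots,HF^{\ell-1}$ have trivial common kernel. Whatever $F$ is, some causal estimator tracks at every rate with $(1-\varepsilon)^\ell>1/2$.*

See Appendix B.2 for the proof. Part (iii) is a routine construction. We include it to show that the failure in Theorem 3.1 belongs to the filter and is not forced by the estimation problem.

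**Corollary 3.3.** *A matrix $F$ admits a model $(H,Q,R,\Sigma_0)$ as in Section 2 and a regular weight with $\varepsilon^*>0$ if and only if $F$ is power bounded.*

### 3.3 The number of outliers needed

The tracking benchmark of Duran-Martin et al. is the case $d=2$ of

$$F=\begin{pmatrix}I_d&\Delta I_d\\0&I_d\end{pmatrix},\qquad H=(I_d\;\;0),\qquad Q=qI_{2d},\qquad R=\varsigma I_d,\tag{1}$$

with $\Delta,q,\varsigma>0$. Now let the adversary also choose the contamination times, causally. Let $N_t$ count the contaminated times up to $t$.

**Theorem 3.4.** *Consider model (1) and the IMQ weight with any $c>0$. There are constants $0<\gamma_1\le\gamma_2<\infty$, depending only on the model and $c$, with the following properties.*

*(i) There is an attack using only echoes under which, almost surely,*

$$\limsup_{t\to\infty}\frac{N_t}{\log t}\le\gamma_2\qquad\text{and}\qquad\liminf_{t\to\infty}\frac{|e_t|}{t}>0 .$$

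*(ii) Under every attack, $\liminf_t N_t/\log t\ge\gamma_1$ almost surely on the event $\{|e_t|\to\infty\}$.*

The proof is in Appendix B.3. Part (ii) allows outliers of any size. Up to a constant factor in their number, zero-residual measurements are therefore as effective at causing divergence as any others.

## 4 Examples

### 4.1 Tracking an object in the plane

In model (1), $\|F^t\|$ grows linearly. By Theorem 3.1, the IMQ, MD, TMD and Huber weights all have breakdown point zero, for every threshold. Proposition 3.2(iii) applies with $\ell=2$, so another estimator tracks at rate $0.29$ on the same model.

This does not contradict the experiments of Duran-Martin et al., which use finite horizons and outliers that do not react to the filter. It shows that their PIF bound cannot be upgraded to a long-run guarantee against adaptive outliers.

### 4.2 The local level model

Let $F=H=R=1$. Both the IMQ weight and Huber's weight have a bounded PIF. Their breakdown points are $0$ and at least $1/2$, respectively. The weight that suppresses large residuals more strongly is thus the less robust one in this sense. Once the filter is displaced, the large residuals come from the clean measurements.

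## 5 Conclusion

A regular weight can give WoLF a positive breakdown point only when the dynamics are power bounded. For IMQ weighting in model (1), the number of outliers needed for divergence is exactly logarithmic in order.

Our results have limitations. They are asymptotic, and we have not optimised the constants. The attacks use knowledge of the state. Theorem 3.1 does not cover weights that depend on more than the current residual, or weights without a tail limit. The breakdown point of Huber-type weights for power-bounded dynamics with a general sensor remains open.

# Supplementary Materials

## A Background on related results

The breakdown point is due to Hampel (1971). In regression, it is well known that bounded influence need not give a high breakdown point (Maronna et al., 1979).

The closest dynamical results concern saturated linear feedback. Neutrally stable systems admit such feedback with finite gain (Liu et al., 1996). The double integrator fails to be input-to-state stable even for arbitrarily small disturbances (Shi and Saberi, 2002), and longer integrator chains cannot be globally stabilised (Fuller, 1969). These results suggest the role of power boundedness, but they concern a fixed gain. The gain of WoLF depends on the data and has no a priori bound, and our adversary acts only at sparse times.

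Once the gain is controlled, Lemma B.2 is the classical argument that bounded inputs cannot contain an exponentially unstable mode. The gradual dragging in Lemma B.4 resembles range-gate pull-off in radar. It also resembles the stealthy attacks of Mo and Sinopoli (2010), in which selected sensors are compromised at every step. Proposition 3.2(iii) combines majority voting over blocks (Nemirovsky and Yudin, 1983) with scale selection in the manner of Lepskii (1991).

## B Proofs of theoretical results

Whitening the measurements preserves regularity, so we take $R=I$. Then

$$e_t=Fe_{t-1}+u_t,\qquad u_t=\phi_t-\Sigma_tH^\top\psi(r_t).$$

The residual of the clean measurement is $r_t^\circ=H(Fe_{t-1}+\phi_t)+\omega_t$, whether or not that measurement is delivered. Put

$$b_t=|u_t|+|\phi_t|+|\omega_t|,\qquad \Gamma_j(\Sigma)=F^j\Sigma (F^j)^\top+\sum_{i=0}^{j-1}F^iQ(F^i)^\top .$$

For any realised sequence of weights, WoLF is the KF with measurement covariances $I/w_t$. In particular, $\Sigma_{t+j}\preceq\Gamma_j(\Sigma_t)$. The letter $C$ denotes constants that may change from line to line.

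### B.1 Proof of Theorem 3.1

The projection of WoLF onto the quotient by the unobservable subspace is WoLF for the quotient model. By detectability, the quotient retains all Jordan blocks on or outside the unit circle. We may therefore assume that $(F,H)$ is observable. Until the final paragraph of this subsection, $\kappa<\infty$, so $\psi$ is bounded.

#### Resets and cycles

Observability provides a linear estimator of the state from the last $m$ measurements whose error involves only the noise in those steps. By optimality of the KF covariance, there is a constant $C_0$ such that $m$ consecutive echoes force $\Sigma_t\preceq C_0I$, whatever happened before. We say that the filter is *reset* when this inequality holds.

**Lemma B.1.** *Let $\mathcal O$ be a nonempty open set. Suppose that a strategy can be started whenever the filter is reset and $e_t\in\mathcal O$, and that it may declare failure at a stopping time. Suppose that it never fails with conditional probability at least $1/2$, and that $|e_t|\to\infty$ in that case. Then some attack gives $|e_t|\to\infty$ almost surely.*

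*Proof.* Echo at every contaminated time until the strategy can be started. Run it until it fails, and repeat. Almost surely there are finitely many failures. Hence either an attempt never fails, or a waiting period lasts forever.

Suppose that $|e_t|\le x$ while waiting. With probability $\varepsilon^m$ the next $m$ steps are contaminated. Under echoes, $e_{t+m}$ is then $F^me_t$ plus a nondegenerate Gaussian vector. So the wait ends within $m$ steps with conditional probability bounded below in terms of $x$. By the conditional Borel–Cantelli lemma, an infinite wait almost surely visits each set $\{|e|\le x\}$ only finitely often. ∎

A **$T$-cycle** starts from a reset filter. During its first $T$ steps the adversary may act freely. In its *closing part*, the adversary echoes at every contaminated time until $m$ consecutive echoes have occurred. The cycle has length $T+\tau$ and ends with a reset. The variables $\tau$ of successive cycles are i.i.d. with geometric tails, and their law does not depend on $T$.

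#### Exponentially unstable dynamics

**Lemma B.2.** *If $\rho(F)>1$, a strategy as in Lemma B.1 exists.*

*Proof.* Start the clock at zero and run $0$-cycles. Let $j_t$ be the position of step $t$ within its cycle. Its tails are uniformly geometric, so $j_t=O(\log t)$ almost surely. For some $\Lambda>1$, we have $|u_t|\le|\phi_t|+C\Lambda^{j_t}$.

Take a complex unit vector $z$ with $z^*F=\lambda z^*$ and $|\lambda|>1$. The series $\sum_t|\lambda|^{-t}(|\phi_t|+C\Lambda^{j_t})$ converges almost surely, and its law does not depend on the starting state. Let $x$ be its median, and declare failure when a partial sum exceeds $x$. If $|z^*e_0|>x+1$ and failure never occurs, then $|z^*e_t|\ge|\lambda|^t$. ∎

#### Dynamics with spectral radius one

Let $\rho(F)=1$, and let $k$ be the largest size of a Jordan block on the unit circle. In suitable real coordinates,

$$F=US=SU,\qquad U=U_0\oplus I,\qquad S=(I+A)\oplus F_-,$$

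where $U_0$ is orthogonal, $A^k=0\ne A^{k-1}$ and $\rho(F_-)<1$. Define

$$D=\frac{A^{k-1}}{(k-1)!}\oplus0,\qquad E=\operatorname{range}D .$$

Then $D$ commutes with $U$, we have $DS=SD=D$, and $F=U$ on $E$. With the convention $0^0=1$,

$$\|S^j-j^{k-1}D\|\le C(j+1)^{k-2}.\tag{2}$$

Set $x_t=U^{-t}e_t$ and $a_t=DU^{-t}u_t\in E$. In model (1), $a_t$ corresponds to the change in the velocity error. By (2),

$$x_t=S^tx_0+\sum_{s=1}^t(t-s)^{k-1}a_s+O\Big(\sum_{s=1}^t(t-s+1)^{k-2}|u_s|\Big).\tag{3}$$

Let $G$ be the closure of $\{U^t:t\in\mathbb Z\}$, with Haar probability $dg$. We use unique ergodicity of minimal group rotations (Walters, 1982, Chapter 6). For continuous $h$, the average of $h(U^s)$ over $L$ consecutive integers tends to $\int h\,dg$ as $L\to\infty$. The convergence is uniform over the starting point and over compact families of $h$. Summation by parts gives the same limit for averages weighted by a fixed power of the position in the block.

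Define

$$M=\int gDQD^\top g^\top dg,\qquad \Omega=\int g^\top H^\top Hg\,dg .$$

The matrix $M$ is symmetric, commutes with $U$, and has range $E$. Observability gives $\zeta^\top\Omega\zeta>0$ for nonzero $\zeta\in E$. Hence $M\Omega$ maps $E$ bijectively onto $E$.

Since $DF^i=U^iD$, equation (2) and averaging give

$$D\Gamma_j(\Sigma)=\frac{j^k}{k}\big(M+o(1)\big)\qquad(j\to\infty),\tag{4}$$

uniformly in $\Sigma\preceq C_0I$. At the $j$th step of any cycle, the bound $\Sigma_t\preceq\Gamma_j(C_0I)$ gives

$$\|\Sigma_t\|\le Cj^{2k-1},\qquad \|D\Sigma_t\|\le\|D\Sigma_tD^\top\|^{1/2}\|\Sigma_t\|^{1/2}\le Cj^k,\tag{5}$$

with $C$ independent of $T$. Consequently, the sums of $b_t$, $|a_t|$ and $\|\Sigma_t\|^2$ over successive $T$-cycles are dominated by i.i.d. variables with all moments finite.

Even a large error can produce small residuals at some phases of $U$. The next lemma identifies directions in which this is rare.

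**Lemma B.3.** *There is a $U$-invariant finite union $Z\ni0$ of proper subspaces of $E$ with the following property. For every compact $\mathcal K\subset E\setminus Z$ and every $\alpha>0$, there are $\beta,\beta'>0$ and $L\in\mathbb N$ such that:*

*(i) For $\xi\in\mathcal K$, any $L$ consecutive integers include at most $\alpha L$ values $s$ with $|HU^s\xi|\le2\beta$.*

*(ii) If $\operatorname{dist}(x_t/X,\mathcal K)\le\beta'$ and $b_s\le\beta'X$ for $t<s\le t+L$, then at most $\alpha L$ of these $s$ have $|r_s^\circ|\le\beta X$.*

*Proof.* The compact Lie group $G$ has finitely many components $G_i$. Let

$$Z=\bigcup_i\{\xi\in E:Hg\xi=0\text{ for all }g\in G_i\}.$$

These subspaces are proper because $gE=E$ and $H$ does not vanish on $E$. They are permuted by $U$.

For $\xi\notin Z$, the analytic function $g\mapsto|Hg\xi|^2$ vanishes identically on no component, so its zero set is null. Let $h_\beta(r)=\min\{1,(2-|r|/(2\beta))_+\}$. By Dini's theorem, $\int h_\beta(Hg\xi)\,dg\to0$ uniformly on $\mathcal K$ as $\beta\downarrow0$. Choose $\beta$ to make these integrals less than $\alpha/2$. Averaging then gives (i).

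Under the assumptions of (ii), $r_s^\circ=XHU^s\xi+O_L(\beta'X)$ for some $\xi\in\mathcal K$, because $F=U$ on $E$. Take $\beta'$ small and apply (i). ∎

#### Redescending weights

**Lemma B.4.** *If $\rho(F)=1$ and $\kappa=0$, a strategy as in Lemma B.1 exists.*

*Proof.* Fix $\xi\in E\setminus Z$. Choose $\eta>0$ so that the closed ball $\mathcal K\subset E$ with centre $\xi$ and radius $3\eta$ misses $Z$.

*Step 1: a steady push.* Start from $\Sigma\preceq C_0I$, and let $\Sigma^{(j)}$ be the covariance after $j$ steps with weight $w(0)$. Consider the linear map

$$\mathcal L_\Sigma(z_1,\dots,z_T)=-w(0)\sum_{j=1}^TU^{-j}D\Sigma^{(j)}H^\top z_j\in E .$$

Up to the factor $-U^{-T}$, it maps the KF innovations to the posterior mean of $D\theta_T$ under a centred prior. Innovations and measurements are related by an invertible linear map. By Gaussian conditioning, the range of $\mathcal L_\Sigma$ is therefore spanned by the columns of

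$$U^{-T}\operatorname{Cov}(D\theta_T,y_j)=U^{-j}D\Gamma_j(\Sigma)H^\top=\frac{j^k}k\big(MU^{-j}H^\top+o(1)\big).$$

By observability, $[MU^iH^\top]_{0\le i<m}$ maps onto $E$. Using the last $m$ values of $j$, we can fix $T$ so that $\mathcal L_\Sigma$ is onto $E$ for all $\Sigma\preceq C_0I$. By compactness, it has uniformly bounded right inverses.

Run $T$-cycles, and write $\bar\sigma=T+\mathbb E\tau$. In a cycle starting at time $t$, choose bounded $z$ with $U^{-t}\mathcal L_{\Sigma_t}z=\bar\sigma\xi$. At step $j\le T$, send the residual $\delta\varepsilon^{-j}z_j$ if steps $1,\dots,j$ are all contaminated. At other contaminated steps, echo.

The $j$th planned residual is sent with probability $\varepsilon^j$, and $w$ is continuous at zero. Hence the corrections at contaminated steps contribute to $\sum a_s$ a bounded vector per cycle, with conditional mean $\delta\bar\sigma\xi+o(\delta)$ as $\delta\to0$. Fix $\delta>0$ so that the error in this mean is at most $\eta\delta\bar\sigma$.

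*Step 2: the starting set and the failure rule.* Label the starting time $t_0$, a large integer chosen below. Pick $\zeta$ with $D\zeta=\xi$. Introduce a fictitious past by setting $u_s=\delta U^s\zeta$, and so $a_s=\delta\xi$, for $1\le s\le t_0$. Let $\mathcal O$ be the open unit ball around $\sum_{s\le t_0}F^{t_0-s}u_s$. For $t\ge t_0$, equation (3) then holds with $S^tx_0$ replaced by $O(t^{k-1})$.

For $s>t_0$, write $a_s=a_s'+a_s''$, where

$$a_s''=-(1-B_s)DU^{-s}\Sigma_sH^\top\psi(r_s^\circ)$$

is the correction due to clean data. Declare failure at the first $t>t_0$ that violates one of

$$\Big|\sum_{t_0<s\le t}(a_s'-\delta\xi)\Big|\le2\eta\delta t,\qquad \sum_{t_0<s\le t}\|\Sigma_s\|^2\le C_1t,\qquad b_t\le t^{1/2}.\tag{6}$$

For a suitable $C_1$, the failure probability tends to zero as $t_0\to\infty$, uniformly in the starting state. Indeed, the cycle sums of $a_s'-\delta\xi$ have conditional means of norm at most $\eta\delta\bar\sigma$ and bounded variances. The Hájek–Rényi martingale inequality controls the centred partial sums, and the strong law controls the cycle lengths. The second bound follows from (5) and the strong law. The third bound and the last incomplete cycle are controlled by the moment bounds after (5) and a union bound.

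*Step 3: clean data do not stop the push.* Suppose that (6) always holds. We show by induction that

$$\sum_{s\le t}a_s\in\delta t\,\mathcal K.\tag{7}$$

This is clear for $t\le t_0$. Assume it at all times before $t$, and let $t_0\le s<t$. Summation by parts writes $\sum_{i\le s}(s-i)^{k-1}a_i$ as a nonnegative combination of the partial sums in (7). By convexity, this vector lies in $X_s\mathcal K$, where

$$X_s=\delta\sum_{i=1}^s(s-i)^{k-1}\asymp s^k .$$

The other terms in (3) are $O(s^{k-1/2}\log s)=o(X_s)$.

Given $\alpha$, take $t_0$ large and apply Lemma B.3(ii) to consecutive blocks. All but $\alpha t+L\le2\alpha t$ of the residuals $r_s^\circ$ in $(t_0,t]$ exceed $\beta X_{t_0}$ in norm. Since $\kappa=0$, these have $|\psi(r_s^\circ)|^2\le\alpha$ for large $t_0$. Thus $\sum_{t_0<s\le t}|\psi(r_s^\circ)|^2\le C\alpha t$. By Cauchy–Schwarz and (6),

$$\sum_{t_0<s\le t}|a_s''|\le C\sqrt\alpha\,t,$$

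with $C$ independent of $\alpha$ and $t_0$. Choose $\alpha$ with $C\sqrt\alpha\le\eta\delta$, and then choose $t_0$. This proves (7).

It follows that $\operatorname{dist}(x_t/X_t,\mathcal K)\to0$. As $0\notin\mathcal K$, we obtain $|e_t|\to\infty$. ∎

#### Huber-type weights

**Lemma B.5.** *If $\rho(F)=1$, $k\ge2$ and $0<\kappa<\infty$, a strategy as in Lemma B.1 exists.*

*Proof.* Here $\psi(r)=\kappa r/\|r\|+o(1)$ as $|r|\to\infty$.

*Step 1: attainable directions.* Let $\operatorname{sg}:\mathbb R^d\to\mathbb R^d$ be continuous with $\|\operatorname{sg}\|\le1$. It is specified below. For $\xi,\zeta\in E$, set

$$f(\xi,\zeta)=-\kappa(1-\varepsilon)M\int g^\top H^\top\operatorname{sg}(Hg\xi)\,dg-\kappa\varepsilon M\Omega\zeta .$$

Restrict $\zeta$ to a fixed small ball around zero on which $\|Hg\zeta\|\le1$ for all $g$. Since $M\Omega$ is invertible on $E$, the values of $f(\xi,\cdot)$ cover a ball in $E$ of fixed radius. They are also bounded by a constant $C_2$. Neither the radius nor $C_2$ depends on $\xi$ or $\operatorname{sg}$.

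The set $Z$ is closed and nowhere dense in $E$. By compactness, there is $\delta>0$ such that every such ball contains a point at distance at least $4\delta$ from $Z$. Define the compact $U$-invariant sets

$$\mathcal K_i=\{\xi\in E:\operatorname{dist}(\xi,Z)\ge(4-i)\delta,\ |\xi|\le C_2+i\delta\},\qquad i=0,1,2.$$

For every $\xi$, we can choose $\zeta$ with $f(\xi,\zeta)\in\mathcal K_0$.

The remaining parameters are chosen in this order.

- Take $\alpha$ small, and let $\beta_1$ be the constant $\beta$ of Lemma B.3 for $(\mathcal K_1,\alpha)$.
- Require $\operatorname{sg}(r)=r/\|r\|$ for $|r|\ge\beta_1$.
- Take $\eta\le\alpha\beta_1$ small, then $T\ge1/\eta$ large, and finally $V$ large.

Below, $C$ and the constants in $O(\cdot)$ are independent of $\alpha,\eta,T,V$. The notation $o(1)$ refers to $V\to\infty$.

*Step 2: a stage of the attack.* Write $\mathcal B(\xi,\eta)$ for the closed ball in $E$. Call $x$ **$V$-launched** in direction $\xi\in\mathcal K_1$ if

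$$\operatorname{dist}\Big(\frac{S^jx}{Vj^{k-1}},\,\mathcal B(\xi,\eta)\Big)\le V^{-1/3}\qquad\text{for all integers }j\ge\eta V.\tag{8}$$

Applying $U$ to both $x$ and $\xi$ preserves (8), so we may restart the clock at each stage. Suppose that the filter is reset and $x_0$ satisfies (8). Choose $\zeta$ with $f(\xi,\zeta)\in\mathcal K_0$. The stage has two phases.

- *Coasting.* Run $\lceil2\eta V/\mathbb E\tau\rceil$ $0$-cycles, of total length $n_1$.
- *Acceleration.* Run $\nu=\lceil\eta V/T^2\rceil$ $T$-cycles, of total length $n_2$. At contaminated times among the first $T$ steps of each cycle, send the residual $Vz_s$. Here $z_s$ is freshly randomised, with $\|z_s\|=1$ and mean $HU^s\zeta$.

Such a $z_s$ exists because $\|HU^s\zeta\|\le1$. Put

$$n=n_1+n_2,\qquad X=Vn_1^{k-1},\qquad V'=\frac{\nu T^{k+1}}{k(k+1)}\asymp\eta T^{k-1}V .$$

Since $k\ge2$, the choice of $T$ makes $V'/V$ as large as we wish.

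By (5), Chebyshev's inequality and a union bound, the following hold except with probability $C'/V$, where $C'$ may depend on $\alpha,\eta,T$:

$$
\begin{gathered}
\eta V\le n_1\le3\eta V,\qquad n_2\le3\eta V/T,\qquad \max_{s\le n}b_s\le V^{1/2},\\
\sum_{s\le n_1}|a_s|\le C\eta V,\qquad \sum_{n_1<s\le n}|a_s|\le CV'.
\end{gathered}\tag{9}
$$

We also require that process noise and closing parts contribute at most $CV'/T$ to the last sum. This has the same probability bound, because their mean contribution per cycle is at most $C(T+\mathbb E[\tau(T+\tau)^k])\le CT^k$.

*Step 3: the error barely moves during acceleration.* Apply (3) for $n_1\le t\le n$. The coasting terms in its sum total $O(\eta X)$. The acceleration terms total

$$O(n_2^{k-1}V')=O((\eta V)^k)=O(\eta X).$$

Both contributions lie in $E$, and the remainder in (3) is $o(X)$. Since $t/n_1\le1+3/T$, condition (8) gives

$$\operatorname{dist}\big(x_t/X,\mathcal B(\xi,C\eta)\big)=o(1),\qquad \mathcal B(\xi,C\eta)\subset\mathcal K_2.\tag{10}$$

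Apply Lemma B.3(ii) with $(\mathcal K_2,\alpha/T)$, and call the resulting constants $\beta_2,L_2$. At most $\alpha n_2/T+L_2\le C\alpha\nu$ acceleration steps have $|r_s^\circ|\le\beta_2X$. Call a cycle *good* if it contains no such step.

In a good cycle the first $T$ weights are $o(1)$. Its covariance at step $j\le T$ is therefore $\Gamma_j(\Sigma)+o(1)$, where $\Sigma$ is its initial covariance.

*Step 4: the total acceleration.* If $s$ is step $j\le T$ of an acceleration cycle, define

$$\hat a_s=-\kappa\frac{j^k}{k}MU^{-s}H^\top\big[(1-B_s)\operatorname{sg}(HU^s\xi)+B_sz_s\big].$$

Compare this with the actual correction $-U^{-s}D\Sigma_sH^\top\psi(r_s)$. Both have norm at most $CT^k$.

By (9) and (10), $r_s^\circ/X=HU^s\xi+O(\eta)$. If the cycle is good and $|HU^s\xi|>2\beta_1$, then (4) and $\eta\le\alpha\beta_1$ show that the two vectors differ by at most $C\alpha T^k$. By Step 3 and Lemma B.3(i), there are at most $C\alpha\nu T$ other steps. The total difference is thus at most $C\alpha V'$.

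Given the start of a cycle, its sum of the $\hat a_s$ has conditional mean

$$\frac{T^{k+1}}{k(k+1)}\big(f(\xi,\zeta)+O(\alpha)\big)$$

for large $T$, by uniform averaging over $G$. These cycle sums are bounded by $CT^{k+1}$. Chebyshev's inequality for martingales gives $\sum\hat a_s=V'(f(\xi,\zeta)+O(\alpha))$, except with probability $C'/V$. Therefore

$$\xi':=\frac1{V'}\sum_{n_1<s\le n}a_s=f(\xi,\zeta)+O(\alpha+1/T).$$

For small $\alpha$ and large $T$, this vector lies in $\mathcal K_1$.

*Step 5: iteration.* Let $j\ge\eta V'$, so that $j\ge n$. By (2),

$$S^jx_n=S^{j+n}x_0+\sum_{s\le n}(j+n-s)^{k-1}a_s+O(V^{1/2}j^{k-1}).$$

The first term and the coasting terms together equal a vector in $E$ of norm $O(Vj^{k-1})$, plus $O(V^{2/3}j^{k-1})$. The acceleration terms lie in $E$ and equal $V'j^{k-1}(\xi'+O(n_2/j))$, where $n_2/j\le CV/V'$. Hence

$$\operatorname{dist}\Big(\frac{S^jx_n}{V'j^{k-1}},\,\mathcal B(\xi',CV/V')\Big)\le\frac{CV^{2/3}}{V'}.$$

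For large $T$, this shows that $x_n$ is $V'$-launched, with $V'\ge2V$. The filter is also reset at time $n$.

The error stays large throughout the stage. Letting $j\to\infty$ in (8) and using (9) gives $Dx_t=V(\xi+O(\eta))$ while coasting, and $|\xi|\ge3\delta$. During acceleration, (10) gives $|x_t|\ge\delta X\ge\delta V$.

Finally, pick $z$ with $Dz\in\mathcal K_1$. By (2), for large $V$ every point of the open unit ball $\mathcal O$ around $Vz$ is $V$-launched. Run successive stages, and declare failure at the end of any stage in which one of the probabilistic estimates fails. The total failure probability is at most $\sum_{i\ge0}C'/(2^iV)\le1/2$. Otherwise $|e_t|\to\infty$. ∎

**Proof of Theorem 3.1.** If $F$ is not power bounded, then either $\rho(F)>1$, or $\rho(F)=1$ and $k\ge2$. For $\kappa<\infty$, Lemmas B.2, B.4 and B.5 therefore cover both (a) and (b). Lemma B.1 gives almost sure divergence, which excludes tracking.

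Suppose that $\kappa=\infty$. Detectability gives $H\ne0$. With $\Pi=HP_tH^\top$, the update changes $H\mu$ by $\Pi(I+w(r)\Pi)^{-1}\psi(r)$. As $w$ is bounded, this is unbounded for $r$ in the range of $H$. The adversary can thus force $|e_t|>t$ at each contaminated time, which also excludes tracking. ∎

### B.2 Proofs of Proposition 3.2 and Corollary 3.3

**Part (i).** The covariances are bounded because $\Sigma_t\preceq\Gamma_t(\Sigma_0)$. Hence $u_t$ has bounded second moments under every attack, and so does $e_t$.

**Part (ii).** Write $Q=qI$ and $\Sigma_t=s_tI$. Fix $t$ and put $p=s_{t-1}+q$, so that $s_t=p/(1+w_tp)$. For a large constant $s_*\ge1/c$, define

$$L_t=|e_t|+c\max(s_t,s_*).$$

We claim that, conditionally on the past and whenever $L_{t-1}$ is large enough,

$$\mathbb E[L_t-L_{t-1}]\le-\tfrac12(1-2\varepsilon)cp.\tag{11}$$

First suppose that $s_{t-1}\ge s_*$. A contaminated step increases $L$ by at most $cp+cq+|\phi_t|$. At a clean step, $e_t=(1-w_ts_t)r_t-\omega_t$ with $w_ts_t<1$. Either $w_t|r_t|=c$, or $w_t=1$ and $s_t<1$. In both cases,

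$$L_t-L_{t-1}\le-cp+c(s_*-s_t)_++c(q+1)+|\phi_t|+2|\omega_t|.$$

At clean steps, $\mathbb E(s_*-s_t)_+/p\to0$ as $L_{t-1}\to\infty$. This is clear if $p\to\infty$. For bounded $p$, it holds because $|e_{t-1}|\to\infty$, so that $w_t\to0$ in probability. The drift is therefore at most $-(1-2\varepsilon)cp+C+o(p)$, with $C$ independent of $s_*$. This gives (11) for large $s_*$.

Next suppose that $s_{t-1}<s_*$. Then $q\le p\le s_*+q$ and $|e_{t-1}|$ is large. Expanding the norm to first order, the drift of $|e_t|$ is at most $-(1-2\varepsilon)cp+o(1)$. The other term of $L$ increases by at most $c(p-s_*)_+\le cqp/s_*$. This gives (11) again.

In all cases, $|L_t-L_{t-1}|\le2cp+|\phi_t|$ and $q\le p\le CL_{t-1}$. The function $\Phi(x)=x\log x$ satisfies

$$\Phi(y)-\Phi(x)\le(1+\log x)(y-x)+(y-x)^2/x .$$

With (11), the conditional drift of $\Phi(L_t)$ is therefore at most $C-\delta\log L_{t-1}$ for some $\delta>0$. Summing gives $\limsup_n n^{-1}\sum_{t\le n}\mathbb E\log L_t\le C/\delta$. Tracking follows from Markov's inequality.

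**Part (iii).** At time $t$, divide the past into blocks of length $\ell$, numbered backwards. From block $j$, form a linear estimate $\hat\theta_j$ of $\theta_t$ that is exact in the absence of noise. On clean data its root mean square error is at most $\Lambda^j$, for a constant $\Lambda\ge2$.

For $n\le t/\ell$, call $z$ *$n$-consistent* if, for every $n\le i\le t/\ell$, more than half of $\hat\theta_1,\dots,\hat\theta_i$ are at distance less than $\Lambda^{2i}$ from $z$. These points form an open set. Output a rational $n$-consistent point for the smallest possible $n$, or zero if there is none.

Blocks are independently clean with probability above $1/2$. By Hoeffding's and Markov's inequalities, $\theta_t$ is $n$-consistent with probability at least $1-Ce^{-n/C}$, uniformly in $t$. On that event the output is also $n$-consistent. The two majorities at $i=n$ intersect, so the error is below $2\Lambda^{2n}$. ∎

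**Corollary 3.3.** Necessity is Theorem 3.1. For sufficiency, a power-bounded $F$ is similar to $U_0\oplus F_-$, with $U_0$ orthogonal and $\rho(F_-)<1$. If the first block is absent, use part (i). Otherwise take $H=(I\;\;0)$ and identity covariances in these coordinates. Part (ii) handles the first block. The second block is never updated, so its error is a stable autoregression. ∎

### B.3 Proof of Theorem 3.4

After rescaling, $\Delta=1$, $R=I$ and $Q=\operatorname{diag}(q_1I,q_2I)$, and the weight is still of IMQ form. Two consecutive echoes now reset the filter, for a suitable $C_0$.

For the realised weights and a path $z_{0:t}$, define

$$\mathcal E_t(z)=|z_0-\mu_0|^2_{\Sigma_0^{-1}}+\sum_{s=1}^t|z_s-Fz_{s-1}|^2_{Q^{-1}}+\sum_{s=1}^tw_s|y_s-Hz_s|^2,$$

where $|x|_A^2=x^\top Ax$. We call the middle sum the *process energy*. The least-squares form of the KF (Kailath et al., 2000) states that the minimiser ends at $\mu_t$, and that the minimum is

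$$J_t=\sum_{s=1}^tw_sr_s^\top(I+w_sHP_sH^\top)^{-1}r_s.\tag{12}$$

For the IMQ weight, $w(r)|r|^2\le c^2$. Hence $J_t\le c^2t$ for arbitrary data.

#### Logarithmically many echoes suffice

Write $e=(p,v)$ for the position and velocity errors. Fix a small $h>0$ and put $\lambda=q_2c^2h^3/12$. Call the filter *ready at scale $n$* if it is reset, $|p|=n^2$ and $|v|\le\lambda n$. For large $n$, we construct a stage that uses boundedly many echoes and ends ready at a scale in $[4n,5n]$.

The stage will last at most $C_3n$ steps, with $C_3$ depending on $h$. Declare failure if, within the stage, some $\omega_s$ or some sum of consecutive $\phi_s$ exceeds $n^{2/3}$ in norm. For large $n$, this has probability at most $1/n$. Assume that it does not happen.

*Two estimates.* A *$j$-run* consists of $j$ clean steps followed by two echoes. Consider a run with $j\ge n^{2/3}$ that starts at time $0$ from a reset filter. Applying (12) from that time gives

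$$|\mu_i-F^i\mu_0|^2_{\Gamma_i(\Sigma_0)^{-1}}\le c^2i .$$

The position and velocity blocks of $\Gamma_i$ are $O(i^3)$ and $O(i)$. So for $i\le j+2$,

$$|v_i-v_0|\le Cj,\qquad |p_i-p_0-iv_0|+|r_i^\circ-p_0-iv_0|\le Cj^2.\tag{13}$$

The velocity–position block $\Sigma_i^{vp}$ is $O(i^2)$, and $|\psi(r)|\le c^2/|r|$. If all $j$ clean residuals have norm at least $Y$, we therefore also have

$$|v_{j+2}-v_0|\le Cj^3/Y+n^{2/3}.\tag{14}$$

The constants depend only on the model and $c$.

*Acceleration.* Make one run with $j=\lfloor hn\rfloor$. By (13), its clean residuals are $p_0+O(h^2n^2)$. Their weights are therefore $O(n^{-4})$, and

$$\psi(r_i)=c^2n^{-4}\big(p_0+O(h^2n^2)\big).$$

Let $C_{il}$ be the prior covariance of $\theta_i$ and $H\theta_l$. Gaussian conditioning gives

$$0\preceq\Gamma_i(\Sigma_0)-\Sigma_i\preceq\sum_{l\le i}w_lC_{il}C_{il}^\top .$$

The position rows of $C_{il}$ are $O(j^3)$, and its velocity rows are $O(j^2)$. By Cauchy–Schwarz, the off-diagonal block of the difference is $O(j^6n^{-4})$. Thus

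$$\Sigma_i^{vp}=\tfrac12q_2i^2I+O(j+h^4j^2).$$

Summing the corrections, the velocity error changes by

$$-2\lambda n\,\frac{p_0}{|p_0|}+O(h^2\lambda n)+o(n).$$

For small $h$ and large $n$, the run ends with $|p|\le2n^2$ and a velocity error $v_*$ satisfying $0.9\lambda n\le|v_*|\le3.1\lambda n$. Throughout the run, $|p|\ge n^2/2$.

*Coasting.* Choose $\eta$ small compared with $\lambda^2$, and then $h'$ small compared with $\eta$ and $\lambda$. Make runs with $j'=\lfloor h'n\rfloor$ until one ends with $|p|\ge16n^2$. We show by induction that $|v-v_*|\le\lambda n/10$ at the end of each run.

By (13), a run that starts within this bound advances $p$ by at least $\lambda nj'/2$ in the direction of $v_*$. It keeps $p$ and the clean residuals within $4\lambda nj'$ of the initial $p$. There are consequently at most $C/(\lambda h')$ such runs, and at most $8\eta n/(\lambda j')+1$ of them start with $|p|\le2\eta n^2$.

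Apply (13) to the latter runs, and (14) with $Y=\eta n^2$ to the others. The total change in $v$ is at most

$$C\Big(\frac\eta\lambda+h'+\frac{h'^2}{\eta\lambda}\Big)n+o(n)\le\frac{\lambda n}{10}.$$

This closes the induction. Coasting ends within $Cn/\lambda$ steps, with $16n^2\le|p|\le25n^2$ and $|v|\le3.2\lambda n$. The filter is then ready at a scale in $[4n,5n]$. By (13), $|v|\ge\lambda n/2$ throughout coasting.

*The full attack.* Start stages from a large scale $n\ge n_0$. Their failure probabilities sum to at most $1/2$. Initially, and after each failure, echo at every step until the filter is ready at a scale at least $n_0$.

This wait is almost surely finite. After $t$ consecutive echoes, $v=O_{\mathbb P}(t^{1/2})$, while $p$ is Gaussian with covariance of order $t^3I$. The probability of being ready therefore tends to one.

After finitely many steps, an attempt begins that never fails. Its scales grow geometrically. Each stage lasts a time of order $n$, uses boundedly many echoes, and keeps $|e_t|\ge\lambda n/2$. Part (i) follows. ∎

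#### Logarithmically many outliers are necessary

We argue pathwise, on the probability-one event where the strong laws used below hold for the noise. Suppose that $|e_s|\to\infty$. Fix an integer $K\ge2$, and suppose that $(t,Kt]$ contains no outlier along a sequence $t\to\infty$. We bound $J_{Kt}$ in two ways and conclude that $K$ is bounded by a constant.

*Step 1: most residuals are large.* Fix $x$ and $\ell$, and divide $(t,Kt]$ into blocks of length $\ell$. Suppose that a block contains four times with $|r_s|\le x$.

Positions at two distinct times determine the noiseless state. The first two of these times therefore bound the covariance, and hence the corrections, by a constant $C_{x,\ell}$ for the rest of the block. The last two then bound both components of the error at the third time:

$$|e_s|\le C_{x,\ell}\Big(1+\sum_{i\in\text{block}}(|\phi_i|+|\omega_i|)\Big).$$

The total noise up to time $Kt$ is $O(t)$, and $|e_s|\to\infty$. So only $o(t)$ blocks are of this kind. Since $\ell$ is arbitrary, only $o(t)$ times have $|r_s|\le x$. As $x$ is also arbitrary,

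$$\sum_{t<s\le Kt}w_s=o(t).\tag{15}$$

*Step 2: a lower bound on $J_{Kt}$.* Because $\det F=1$,

$$\log\det(I+w_sHP_sH^\top)\le\log\det\Sigma_{s-1}-\log\det\Sigma_s+C\|\Sigma_{s-1}^{-1}\|.$$

The precisions $\Sigma_s^{-1}$ are uniformly bounded, and $|\log\det\Sigma_s|=O(\log s)$. If the last $\ell$ weights are small enough, monotonicity and continuity of the covariance recursion give $\Sigma_s\succeq\Gamma_\ell(0)/2$. The least eigenvalue of $\Gamma_\ell(0)$ tends to infinity with $\ell$. So (15) implies $\sum_{t<s\le Kt}\|\Sigma_{s-1}^{-1}\|=o(t)$.

Summing the displayed inequality shows that $w_sHP_sH^\top\to0$ outside $o(t)$ times. Also, $w_s|r_s|^2=c^2(1-w_s)$. By (12) and (15),

$$J_{Kt}\ge c^2(K-1)t-o(t).\tag{16}$$

*Step 3: an upper bound on $J_{Kt}$.* Let $\tilde\theta$ agree with $\theta$ at multiples of $K$ and minimise the process energy in between. Its block energies are i.i.d. $\chi^2_{2d}$, so its process energy up to time $Kt$ is $2dt+o(t)$.

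Within each block, $y_s^\circ-H\tilde\theta_s$ is a fixed linear function of that block's noise. Its fourth powers thus have bounded averages. By Cauchy–Schwarz and (15),

$$\sum_{t<s\le Kt}w_s|y_s-H\tilde\theta_s|^2=o(t).\tag{17}$$

Let $z$ minimise $\mathcal E_{2t}$, so that $\mathcal E_{2t}(z)\le2c^2t$. Write $(p_s,v_s)=\tilde\theta_s-z_s$ for $s\le2t$. This path starts at $O(\sqrt t)$ and has process energy $O(t)$. By Cauchy–Schwarz, $|v_s|\le Ct$ and $|p_s|\le Ct^2$. Here and below, $C$ is deterministic and independent of $K$, once $t$ is large.

Choose $\chi_s\in[0,1]$ equal to $0$ for $s\le t+1$ and to $1$ for $s\ge2t-1$, with first differences $O(1/t)$ and second differences $O(1/t^2)$. Define

$$d_s=\big(\chi_sp_s,\ \chi_{s+1}v_s+(\chi_{s+1}-\chi_s)p_s\big).$$

Set $z_s'=z_s+d_s$ for $s\le2t$, and $z_s'=\tilde\theta_s$ afterwards. This path equals $z$ up to time $t$ and equals $\tilde\theta$ from time $2t-1$.

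Put $\pi_s=p_{s+1}-p_s-v_s$. The position component of $d_{s+1}-Fd_s$ is $\chi_{s+1}\pi_s$. Its velocity component is

$$\chi_{s+2}(v_{s+1}-v_s)+(\chi_{s+2}-\chi_{s+1})(2v_s+\pi_s)+(\chi_{s+2}-2\chi_{s+1}+\chi_s)p_s,$$

which is $O(|v_{s+1}-v_s|+|\pi_s|+1)$. So $z'$ has process energy at most $Ct$.

For $s\le2t$, we have $Hz_s'=(1-\chi_s)Hz_s+\chi_sH\tilde\theta_s$. By convexity and (17), the initial and measurement terms of $\mathcal E_{Kt}(z')$ total at most $2c^2t+o(t)$. Therefore

$$J_{Kt}\le\mathcal E_{Kt}(z')\le Ct+o(t).$$

This contradicts (16) if $K>1+C/c^2$. For such a $K$, every interval $(t,Kt]$ with $t$ large contains an outlier. Hence $\liminf_tN_t/\log t\ge1/\log K$, which proves part (ii). ∎
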